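# The Continuum Limit of Free-Boundary Least-squares Conformal and Quasiconformal Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares conformal maps (LSCM) and least-squares quasiconformal maps (LSQC) solve the Beltrami equation on a triangle mesh with two pinned vertices and no boundary condition. The continuous problem has infinitely many solutions. We determine which of them the discrete maps select as the mesh size $h$ tends to zero.

For a Beltrami coefficient $\mu\in W^{1,p}$, $p>2$, and quasi-uniform meshes, the energy divided by $h^2$ Γ-converges along subsequences to a second-order functional on the exact solutions. Apart from exceptional pin positions, the maps and their gradients converge uniformly to its minimizer. For LSCM on a curved surface, the possible limits are exactly the holomorphic maps whose scale factor minimizes a weighted Dirichlet energy. Midpoint subdivision of a fixed polyhedral disk also has a limit, which is branched at every saddle vertex. Finally, a small $L^p$ norm of $\nabla\mu$ guarantees bijectivity on all fine meshes when $p>2$. For $p=2$, both bijectivity and convergence can fail.

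## 1 Introduction

In texture mapping, surface registration and shape analysis, one often needs a planar map whose image is not known in advance. A standard method is to minimize

$$
E_h(f)=\frac12\int a_h\,|f_{\bar z}-\mu_hf_z|^2\,dx\,dy \tag{1}
$$

over piecewise linear maps with prescribed values at two vertices. Here $\mu_h$ is a facewise constant Beltrami coefficient. With $a_h=(1-|\mu_h|^2)^{-1}$, this is the energy of Qiu, Lam and Lui [15], which includes the LSCM energy of a triangulated surface [7, 10]. With $a_h=1$, it is the energy of Xu and Lui [20]. They use the minimizer as a parameterization of free-boundary homeomorphisms by Beltrami coefficients, and optimize over $\mu$ with the regularizers $\int|\mu|^2$ and $\int|\nabla\mu|^2$.

The continuous version of (1) does not determine a map. If $w$ has zero energy, so does $\phi\circ w$ for every holomorphic $\phi$, and two pins remove only two of these degrees of freedom. Three questions follow. Do the discrete minimizers converge? Which $\phi$ do they choose? When are they injective?

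**Related convergence results.** Earlier work falls into two groups, according to whether the boundary is constrained.

**(A) Maps with a prescribed target.** Convergence to the Riemann map is known for circle packings [16], for conformal energy minimization onto a given domain [9, 21], and for a linear method onto a triangle [8]. There is also a Γ-convergence theory for area-preserving parameterization [11]. In these works, the limit is characterized by a continuous problem that is given beforehand.

**(B) Maps with a free boundary.** The papers [10, 15, 20] study (1) on a fixed mesh, and [20] shows that the minimizer is unchanged when a face is split into three. Dependence on the triangulation was observed in [13, 17]. Sawhney and Crane [17, Section 2] conclude that the free-boundary formulation "has no meaningful interpretation in the smooth setting". Chéritat and Tahar [5] show that piecewise constant approximations of $\mu$ define similarity surfaces whose parallel transports converge to that of an affine connection. A connection also appears in our limit, but their work concerns exact solutions and has no least-squares problem. We know of no earlier compactness or convergence theorem for the minimizers of (1).

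***Methodology.*** A continuous piecewise linear map that is holomorphic on every face is affine. Quantitatively, the residual in (1) controls the jumps of the gradient across edges. Thus $h^{-2}E_h$ controls a discrete $H^2$ norm, up to lower-order terms, although the continuous energy does not even control the $H^1$ norm.

**Selection principle.** *Among the exact solutions of the Beltrami equation, the method converges to the one that the mesh can approximate with the least residual. This residual is a quadratic functional of the second derivatives.*

We identify the functional by the oscillating test field method of Murat and Tartar [14]. Uniform convergence of gradients comes from a perturbation argument in the manner of Meyers [12]. The ingredient that makes both methods applicable is a stable splitting of every discrete map into an exact solution and a correction of size $h$.

***Contributions.***

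1. **The continuum limit (Theorem 1).** On arbitrary quasi-uniform meshes, $h^{-2}E_h$ Γ-converges along a subsequence to $\int\rho|f_{zz}-\gamma f_z|^2+\sigma|f_z|^2$, restricted to exact solutions. Except for resonant pins, the minimizers converge in $W^{1,\infty}$ up to the boundary. On structured meshes the whole sequence converges and the functional is explicit (Theorem 2).

2. **All limits of LSCM (Theorem 3).** On a curved surface, the limits are exactly the pinned holomorphic maps minimizing $\int\lambda\,\big|\nabla|df|\big|^2dA$ for some weight $\lambda$. On structured meshes, $\lambda$ is proportional to the squared circumradius of the faces. This gives LSCM a smooth interpretation and describes its mesh dependence completely.

3. **Subdivision creates branch points (Theorem 4).** For a fixed facewise constant coefficient, the maps converge under midpoint subdivision. For a polyhedral disk, the limit is branched at every interior vertex of negative curvature.

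4. **The sharp exponent (Theorems 5 and 6).** Smallness of $\|\nabla\mu\|_{L^p}$ with $p>2$ guarantees a homeomorphism, with a threshold independent of $h$. Smallness of $\|\mu\|_{L^\infty}+\|\nabla\mu\|_{L^2}$ guarantees neither local injectivity nor boundedness.

**Roadmap.** Section 2 fixes notation. Section 3 proves the mesh-independent estimates, and Section 4 derives the limit. Section 5 computes it in three settings. Section 6 treats bijectivity, and Section 7 concludes.

## 2 Mathematical Background

### 2.1 Quasiconformal Mappings

Let $\Omega\subset\mathbb C$ be a bounded connected Lipschitz domain, possibly with holes. Let $B_0$ be an open disk containing $\overline\Omega$. Functions on $\Omega$ are extended to $\mathbb C$ by Stein's operator $\mathsf E$, which is bounded on all Sobolev spaces [19].

Let $\|\mu\|_{L^\infty(\mathbb C)}\le k<1$, and put

$$
L=\partial_{\bar z}-\mu\partial_z,\qquad \mathcal H=\{f\in H^2(\Omega):Lf=0\}.
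$$

We use the following classical facts [1]. Let $\mathcal C$ be the Cauchy transform and $\mathcal S=\partial_z\mathcal C$ the Beurling transform. The norm of $\mathcal S$ on $L^q$ tends to $1$ as $q\to2$. After multiplying $\mu$ by a fixed cutoff $\chi_0$ equal to $1$ near $\overline\Omega$, the map

$$
w=z+\mathcal C(I-\mu\mathcal S)^{-1}\mu
$$

is a locally Hölder homeomorphism of $\mathbb C$, with $Lw=0$ and $w_z\ne0$ almost everywhere. It is a smooth diffeomorphism if $\mu$ is smooth. Every $H^1_{\rm loc}$ solution of $Lf=0$ has the form $f=\phi\circ w$ with $\phi$ holomorphic. If $\phi$ is nonconstant, the zeros of $\phi'\circ w$ are the *branch points* of $f$.

Unless stated otherwise, $2<p<\infty$ and $\|\nabla\mu\|_{L^p(\mathbb C)}\le M$. Fix $q_0\in(2,p)$ such that $k\|\mathcal S\|_{L^q}<1$ for $q_0'\le q\le q_0$, where the prime denotes the conjugate exponent. The letter $q$ always lies in this range. The Hölder and Gagliardo–Nirenberg inequalities give, for every $\eta>0$,

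$$
\|mF\|_{L^q(\mathbb C)}\le\|m\|_{L^p}\big(\eta\|\nabla F\|_{L^q}+C_\eta\|F\|_{L^q}\big). \tag{2}
$$

The next lemma is standard for Sobolev coefficients; compare [6].

**Lemma 1.** *There is a linear operator $R$, bounded from $L^q(\Omega)$ to $W^{1,q}(\mathbb C)$ and from $W^{1,q}(\Omega)$ to $W^{2,q}(\mathbb C)$, such that $LRg=g$ in $\Omega$. Moreover $w\in\mathcal H$, and*

$$
\|\chi s\|_{H^2}\le C_\chi\|s\|_{H^1(\Omega)}\qquad (s\in\mathcal H,\ \chi\in C_c^\infty(\Omega)).
$$

*Proof.* Replace $\mu$ by $\chi_0\mu$, and let $G_t=I-t\mu\mathcal S$ for $0\le t\le1$. The Neumann series inverts $G_t$ on $L^q$. Since $G_t\nabla g=\nabla G_tg+t(\nabla\mu)\mathcal Sg$, inequality (2) gives $\|g\|_{W^{1,q}}\le C\|G_tg\|_{W^{1,q}}$. By the method of continuity, $G_1$ is invertible on $W^{1,q}$. Hence $w\in\mathcal H$, and we may take $Rg=\chi_0\,\mathcal CG_1^{-1}(\chi_0\mathsf Eg)$. The last assertion follows from $G_1(\chi s)_{\bar z}=sL\chi$. ∎

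### 2.2 Discrete Setup and Notation

Let $\mathcal T_h$ be a finite planar triangulation, and let $\Omega_h$ be the union of its faces. We call it *$\kappa$-regular* if:

- **(M1)** Every face has diameter at most $\kappa h$ and inradius at least $h/\kappa$.
- **(M2)** The symmetric difference of $\Omega_h$ and $\Omega$ lies within distance $\kappa h$ of $\partial\Omega$.
- **(M3)** Any $x,y\in\Omega_h$ are joined in $\Omega_h$ by a path of length at most $\kappa|x-y|$. Any two faces containing them are joined by a chain of at most $\kappa(1+|x-y|/h)$ faces, consecutive ones sharing an edge.

Examples are quasi-uniform triangulations of a polygon, or of polygons inscribed in a disk. Another is the set of faces meeting $\Omega$ in a quasi-uniform triangulation of the plane.

Let $V_h$ be the space of continuous complex-valued piecewise linear functions. Let $I_h$ be nodal interpolation and $\Pi_h$ averaging over each face. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega_h)$, and use the usual interpolation and inverse estimates [3].

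The facewise constant field $\mu_h$ is assumed to satisfy

$$
\|\mu_h\|_\infty\le k,\qquad \|\nabla\mu\|_{L^p(\mathbb C)}\le M,\qquad \|\mu_h-\mu\|_p\le Mh. \tag{3}
$$

By Morrey's inequality, $\|\mu_h-\mu\|_\infty\le CMh^{1-2/p}$. Put $\nu_h=(\Pi_h\mu-\mu_h)/h$, so that $\|\nu_h\|_p\le M$.

We say that $\mu_h$ is *sampled* if its value on each face is the mean of the three vertex values of $\mu$, as in [20]. Then (3) holds with $M=C\|\nabla\mu\|_{L^p}$. Also $\|\nu_h\|_p\to0$, because $\nu_h=O(h)$ for smooth $\mu$ and smooth functions are dense.

The weight is either $a_h=1$ or $a_h=(1-|\mu_h|^2)^{-1}$, and $a$ denotes its uniform limit. Set

$$
L_h=\partial_{\bar z}-\mu_h\partial_z,\qquad \langle g,g'\rangle_h=\frac12\int_{\Omega_h}a_h\,g\,\overline{g'},\qquad E_h(f)=\|L_hf\|_h^2 .
$$

The pins are vertices $p_1^h,p_2^h$ converging to distinct points $p_1,p_2\in\overline\Omega$. A map is *pinned* if its values at the two pins are $0$ and $1$. Other values are obtained by a similarity. An *LSQC map* is a minimizer of $E_h$ among pinned maps in $V_h$. It is unique unless some nonconstant map of zero energy takes equal values at the pins.

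For any $v\in V_h$, subtracting a linear combination of $1$ and an LSQC map $f_h$ produces a function vanishing at the pins. Therefore

$$
\langle L_hf_h,L_hv\rangle_h=E_h(f_h)\,\overline{\left(\frac{v(p_2^h)-v(p_1^h)}{f_h(p_2^h)-f_h(p_1^h)}\right)}\qquad(v\in V_h). \tag{4}
$$

In Section 3, constants depend only on $\Omega,\kappa,k,p$ and an upper bound for $M$. We assume that $h$ is below a threshold depending on the same data.

## 3 Second-order Properties of the Least-squares Energy

For $f\in V_h$, let $[\nabla f]_e$ be the jump of the gradient across an interior edge $e$. Define

$$
|f|_{2,q}^q=\sum_eh^{2-q}\big|[\nabla f]_e\big|^q,\qquad \|f\|_{2,q}=\|f\|_q+|f|_{2,q},\qquad N_q(f)=\|f\|_q+h^{-1}\|L_hf\|_q .
$$

We first compare $\|f\|_{2,q}$ with a Sobolev norm. Smoothing operators of this kind are familiar from nonconforming finite elements [4].

**Lemma 2 (smoothing).** *There is a linear map $S_h$ on $V_h$, independent of $q$, such that $u=S_hf$ satisfies*

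$$
\|u\|_{L^q(\mathbb C)}\le C\|f\|_q,\qquad \|u\|_{W^{2,q}(\mathbb C)}\le C\|f\|_{2,q},\qquad \|f-u\|_q+h\|\nabla(f-u)\|_q\le Ch^2\|f\|_{2,q}. \tag{5}
$$

*For $U\subset\Omega$ we have $\|D^2u\|_{L^q(U)}\le C|f|_{2,q}$, where only edges within $Ch$ of $U$ need be counted. There is also an affine map $A$ with $\|f-A\|_{2,q}\le C|f|_{2,q}$. The constants do not depend on $\mu$.*

*Proof.* By (M2) and the interior cone condition, we can attach to each face $T$ a disk $B_T^*$ of radius $Ch$ that contains both $T$ and a disk $B_T\subset\Omega$ of radius $h$. We can also arrange that the disks $B_T^*$ carry a smooth partition of unity $\psi_T$ on $\Omega$, with $|D^j\psi_T|\le Ch^{-j}$. They have bounded overlap.

Let $A_T$ be the affine map equal to $f$ on $T$, and set

$$
u=\mathsf E\Big(\sum_T\psi_TA_T\big|_\Omega\Big).
$$

The $L^q$ bound follows from equivalence of norms on affine maps.

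Let $j_T$ be the sum of $|[\nabla f]_e|$ over edges within a sufficiently large multiple of $h$ from $T$. Following the chains in (M3), we get $|D^j(A_{T'}-A_T)|\le Ch^{1-j}j_T$ on $B_T^*$ whenever $B_{T'}^*$ meets $B_T^*$. Hence

$$
|D^j(u-A_T)|\le Ch^{1-j}j_T\quad\text{on }\Omega\cap B_T^*,\qquad j=0,1,2.
$$

The case $j=2$ gives the bound on $D^2u$, and then the $W^{2,q}$ bound. The Poincaré inequality on $B_T^*$ gives

$$
\|u-A_T\|_{L^q(T)}+h\|\nabla(u-A_T)\|_{L^q(T)}\le C\|u-A_T\|_{L^q(B_T)}+Ch^2\|D^2u\|_{L^q(B_T^*)}.
$$

Summing $q$-th powers proves (5).

Finally, choose an affine $A$ with $\|u-A\|_{L^q(\Omega)}\le C|f|_{2,q}$. Since $S_h(f-A)=\mathsf E((u-A)|_\Omega)$, estimate (5) gives $\|f-A\|_q\le C|f|_{2,q}+Ch^2\|f-A\|_q$. The last term can be absorbed. ∎

Inverse estimates for $f-I_hu$ and interpolation estimates for $u-I_hu$ give

$$
\|f-u\|_\infty\le Ch^{2-2/q}\|f\|_{2,q},\qquad \|\nabla(f-u)\|_\infty\le C_qh^{1-2/q}\|f\|_{2,q}\quad(q>2). \tag{6}
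$$

In particular, $\|f\|_{2,q}$ controls $\|f\|_\infty$ and $\|\nabla f\|_q$. For $q>2$ it also controls $\|\nabla f\|_\infty$.

**Proposition 1 (rigidity).** *Every $f\in V_h$ satisfies*

$$
\|f\|_{2,q}\le CN_q(f),\qquad |f|_{2,q}\le Ch^{-1}\|L_hf\|_q+CM\|f\|_{2,q}.
$$

*Proof.* Let $m_h$ take the value $h^{-1}\max|\mu_T-\mu_{T'}|$ on $T$, where $\mu_T=\mu_h|_T$ and $T'$ ranges over the faces sharing an edge with $T$. By (3) and the Poincaré inequality, $\|m_h\|_p\le CM$. Hence $\|m_h\|_\infty\le CMh^{-2/p}$.

Regard the common edge of $T$ and $T'$ as a complex number $e$. The derivative

$$
\partial_ef=(e+\mu_h\bar e)f_z+\bar e\,L_hf
$$

has the same value on both faces, and $|e+\mu_h\bar e|\ge(1-k)|e|$. Solving for the jump of $f_z$, and then using $f_{\bar z}=\mu_hf_z+L_hf$, we obtain

$$
\big|[\nabla f]_e\big|\le C(k)\Big(|L_hf|_T+|L_hf|_{T'}+h\,|m_hf_z|_T\Big). \tag{7}
$$

Thus $|f|_{2,q}\le Ch^{-1}\|L_hf\|_q+C\|m_h\nabla f\|_q$. Write $\nabla f=\nabla u+\nabla(f-u)$ and apply (2) and (5):

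$$
\|m_h\nabla f\|_q\le CM\big((\eta+h^{1-2/p})\|f\|_{2,q}+C_\eta\|f\|_q\big).
$$

Small $\eta$ gives the first inequality, and $\eta=1$ gives the second. ∎

Next we compute the residual of an interpolated solution. Let $T$ be a triangle with area $|T|$ and counterclockwise edge vectors $e_1,e_2,e_3$. Put

$$
W_j=e_j+\mu\bar e_j,\qquad \mathcal D_Tf=-\frac{i}{24|T|}\sum_{j=1}^3W_j\,\partial_{e_j}^2f. \tag{8}
$$

Note that $\mathcal D_{tT}=t\,\mathcal D_T$ for every real $t\neq0$. In formulas on $\Omega_h$, the letter $T$ denotes the face containing the point.

**Lemma 3 (consistency).** *If $s\in W^{2,q}(B_0)$ and $Ls=0$ in $\Omega$, then*

$$
h^{-1}\|L_hI_hs\|_q\le C\big(\|D^2s\|_{L^q(B_0)}+M\|s\|_{W^{2,q}(B_0)}\big). \tag{9}
$$

*For fixed $f\in\mathcal H$, with errors measured in $L^2(\Omega_h)$,*

$$
h^{-1}L_hI_hf=\mathcal D_{T/h}f+\nu_hf_z+o(1)=b_h^1f_{zz}+b_h^2f_z+o(1). \tag{10}
$$

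*The functions $b_h^j$ do not depend on $f$ and vanish outside $\Omega\cap\Omega_h$. On that set $b_h^1=-iW_1W_2W_3/(8h|T|)$. Moreover, $\|b_h^2\|_p\le CM$.*

*Proof.* We start from

$$
L_hI_hs=L_h(I_hs-s)+(\mu-\mu_h)s_z+Ls. \tag{11}
$$

The first two terms are bounded as in (9), by interpolation and by (3). The third vanishes in $\Omega$. Integrating transversally to $\partial\Omega$ in Lipschitz charts bounds its norm by $Ch\|\nabla Ls\|_{L^q(Z_h)}$, where $Z_h$ is the $Ch$-neighborhood of $\partial\Omega$. This proves (9). It also shows that the third term is $o(h)$ for fixed $s$.

Let $\varphi_j$ be the barycentric coordinate of $T$ that vanishes on $e_j$, and let $c$ be the centroid. A quadratic polynomial $P$ satisfies $I_hP-P=\frac12\sum_j\varphi_{j+1}\varphi_{j+2}\,\partial_{e_j}^2P$. Hence, for smooth $F$,

$$
dI_hF=dF(c)-\frac16\sum_j\partial_{e_j}^2F(c)\,d\varphi_j+O(h^2),\qquad L_h\varphi_j=\frac{i(e_j+\mu_h\bar e_j)}{4|T|}. \tag{12}
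$$

Apply $\Pi_h$ to (11), which leaves the left side unchanged. The operators

$$
s\mapsto h^{-1}\Pi_hL_h(I_hs-s)-\mathcal D_{T/h}s,\qquad s\mapsto h^{-1}\Pi_h\big((\mu-\mu_h)s_z\big)-\nu_hs_z
$$

are uniformly bounded from $H^2(B_0)$ to $L^2(\Omega_h)$. They tend to zero on smooth functions, the first by (12). They therefore tend to zero on all of $H^2(B_0)$, which proves the first equality in (10).

The contribution of $\Omega_h\setminus\Omega$ is $o(1)$. In $\Omega$, differentiating $\partial_{e_j}f=W_jf_z$ gives

$$
\partial_{e_j}^2f=W_j^2f_{zz}+\bar e_j(W_j\mu_z+\partial_{e_j}\mu)f_z .
$$

Since $\sum W_j=0$, we have $\sum W_j^3=3W_1W_2W_3$. The second equality follows. ∎

**Proposition 2 (splitting).** *For $f\in V_h$, put $u=S_hf$, $g=RLu$ and $s=u-g$. Then $Ls=0$ in $\Omega$, and $f=I_hs+hv$ with $v\in V_h$, where*

$$
\|s\|_{W^{2,q}}+\|g\|_{W^{2,q}}+h^{-1}\|g\|_{W^{1,q}}+\|v\|_q+\|\nabla v\|_q\le CN_q(f).
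$$

*Proof.* By Proposition 1, (5) and (2), we have $\|u\|_{W^{2,q}}+\|Lu\|_{W^{1,q}}\le CN_q(f)$. On $\Omega_h$,

$$
Lu=L_hf+L_h(u-f)+(\mu_h-\mu)u_z,
$$

so $\|Lu\|_q\le ChN_q(f)$. The inequality

$$
\|Lu\|_{L^q(B_T^*)}\le C\|Lu\|_{L^q(T)}+Ch\|\nabla Lu\|_{L^q(B_T^*)}
$$

extends this bound to $\Omega$. Lemma 1 now gives the bounds on $g$ and $s$. The bound on $v$ follows from $hv=(f-u)+g+(s-I_hs)$. ∎

The splitting yields an estimate beyond the exponent $2$. Let

$$
\mathcal B(f,v)=h^{-2}\langle L_hf,L_hv\rangle_h+\int_{\Omega_h}f\bar v .
$$

**Proposition 3 (higher integrability).** *There is $q_*>2$, independent of $h$, such that every $f\in V_h$ satisfies*

$$
N_{q_*}(f)\le C\sup_{0\ne v\in V_h}\frac{|\mathcal B(f,v)|}{N_{q_*'}(v)} .
$$

*Proof.* We first realize $(V_h,N_q)$ as a retract of $L^q$, uniformly in $h$.

Choose $c>0$ so that the disks $B(x,ch)$ around the vertices $x$ are disjoint. Let $P_hy\in V_h$ have as nodal values the means of $y$ over these disks. This operator reproduces affine maps, so the Poincaré inequality gives

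$$
\|P_hy\|_q\le C\|y\|_{L^q},\qquad \|\nabla P_hy\|_q\le C\|\nabla y\|_{L^q},\qquad \|y-P_hy\|_q\le Ch^2\|D^2y\|_{L^q}.
$$

Let $\Lambda=(I-\Delta)^{1/2}$, so that $\Lambda^j:W^{j,q}(\mathbb C)\to L^q(\mathbb C)$ is an isomorphism [19]. For $y\in Y_q=L^q(\mathbb C)^3$, define

$$
Ky=I_h(I-RL)\Lambda^{-2}y_1+hP_h\Lambda^{-1}y_2+h^2P_hy_3 .
$$

By (9) and the inverse estimate, $N_q(Ky)\le C\|y\|_{Y_q}$.

For $f\in V_h$, take $u,g,s$ from Proposition 2, and put

$$
d=f-I_hs-P_hg,\qquad Jf=\Big(\Lambda^2u,\ h^{-1}\Lambda g,\ h^{-2}\sum_xd(x)\mathbf 1_{B(x,ch)}\Big).
$$

Then $KJf=f$. Since $d=(f-u)+(s-I_hs)+(g-P_hg)$, we have $\|d\|_q\le Ch^2N_q(f)$. Hence $\|Jf\|_{Y_q}\le CN_q(f)$.

Now define an operator $\mathbf B$ by

$$
(\mathbf By,y')=\mathcal B(Ky,Ky')+\big((I-JK)y,(I-JK)y'\big).
$$

It is uniformly bounded on $Y_2$ and on $Y_{q_0}$. On $Y_2$ it is self-adjoint and uniformly positive, because

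$$
\|y\|\le CN_2(Ky)+\|(I-JK)y\|\le C(\mathbf By,y)^{1/2}.
$$

So there are $t,\delta>0$, independent of $h$, with $\|I-t\mathbf B\|_{Y_2}\le1-2\delta$. By the Riesz–Thorin theorem, $\|I-t\mathbf B\|_{Y_{q_*}}\le1-\delta$ for some $q_*\in(2,q_0)$ independent of $h$. Thus $\|y\|_{Y_{q_*}}\le C\|\mathbf By\|_{Y_{q_*}}$.

Take $y=Jf$. Then $Ky=f$ and $(\mathbf By,y')=\mathcal B(f,Ky')$, and the claim follows by duality. ∎

## 4 Continuum Limit of the LSQC Minimizer

Uniform convergence of $f_h$ to $f$ means $\|f_h-f\|_\infty\to0$.

**Theorem 1 (selection principle).** *Let $\mathcal T_h$ be $\kappa$-regular meshes with $h\to0$, and assume (3). There are a subsequence and functions $\rho\in L^\infty(\Omega)$, $\gamma\in L^p(\Omega)$ and $0\le\sigma\in L^{p/2}(\Omega)$ such that*

$$
\mathcal E(f)=\int_\Omega\rho\,|f_{zz}-\gamma f_z|^2+\sigma|f_z|^2,\qquad f\in\mathcal H, \tag{13}
$$

*has the properties below. The function $\rho$ lies between positive constants depending only on $\Omega,\kappa,k$.*

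1. *Every sequence with $N_2(f_h)$ bounded has a subsequence converging uniformly to an element of $\mathcal H$. If $f_h\to f\in\mathcal H$ uniformly, then $\liminf h^{-2}E_h(f_h)\ge\mathcal E(f)$. Every $f\in\mathcal H$ is the uniform limit of a sequence with $h^{-2}E_h(f_h)\to\mathcal E(f)$.*

2. *Call $(p_1,p_2)$ resonant if some nonconstant $f\in\mathcal H$ satisfies $\mathcal E(f)=0$ and $f(p_1)=f(p_2)$. For each $p_1$, this happens for at most finitely many $p_2$.*

3. *If the pins are not resonant, then $\mathcal E$ has a unique pinned minimizer $f$, and $f\in W^{2,q_*}(\Omega)\subset C^1(\overline\Omega)$. The LSQC map $f_h$ is unique for small $h$, and*

$$
\|f_h-f\|_\infty+\|\nabla f_h-\nabla f\|_\infty\to0,\qquad h^{-2}E_h(f_h)\to\mathcal E(f).
$$

The proof uses three lemmas. The first isolates the part of the residual (10) that cannot be removed by moving vertices.

Pass to a subsequence along which $b_h^j\rightharpoonup b^j$ in $L^p$. We may also assume that $|b_h^j|^2$ and $m_h^2$ converge weakly in $L^{p/2}$, and we call the last limit $m^2$.

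Let $V_h^0$ consist of the functions in $V_h$ that vanish on $\partial\Omega_h$, extended by zero. For these, $\|v_z\|_2=\|v_{\bar z}\|_2$, so $\|\nabla v\|_2\le C\|L_hv\|_2$. Define $\theta_h^j\in V_h^0$ by requiring that

$$
\omega_h^j=b_h^j-b^j+L_h\theta_h^j
$$

be orthogonal to $L_hV_h^0$ for $\langle\cdot,\cdot\rangle_h$.

Let $\Xi=L^2(\Omega)\times L^{2p/(p-2)}(\Omega)$, and write $\xi\cdot b_h=\xi_1b_h^1+\xi_2b_h^2$. Then $\|\xi\cdot b_h\|_2\le C\|\xi\|_\Xi$. For $f\in\mathcal H$, the pair $\xi(f)=(f_{zz},f_z)$ belongs to $\Xi$.

**Lemma 4 (oscillating test fields).** *We have $\theta_h^j\rightharpoonup0$ in $H^1$ and $\omega_h^j\rightharpoonup0$ in $L^2$. If $v_h\in V_h$ is bounded in $H^1$ and $\chi\in C_c^\infty(\Omega)$, then*

$$
\langle\chi L_hv_h,\omega_h^j\rangle_h\to0. \tag{14}
$$

*Along a further subsequence, there is a field of nonnegative Hermitian forms $Q(\xi,\eta)=\sum Q_{jl}\xi_j\bar\eta_l$, with $Q_{11}\le C(\kappa,k)$ and $Q_{22}\in L^{p/2}$, such that*

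$$
\langle\xi\cdot b_h,\eta\cdot\omega_h\rangle_h\to\int_\Omega Q(\xi,\eta),\qquad \|\eta\cdot\omega_h\|_h^2\to\int_\Omega Q(\eta,\eta) \tag{15}
$$

*for all $\xi\in\Xi$ and $\eta\in C_c^\infty(\Omega;\mathbb C^2)$.*

*Proof.* The $\theta_h^j$ are bounded in $H^1(\mathbb C)$. A weak limit $\theta$ vanishes outside $\overline\Omega$, so it lies in $H_0^1(\Omega)$. Testing the orthogonality with $I_h\chi$ gives $\int aL\theta\,\overline{L\chi}=0$ for all $\chi$. Hence $L\theta=0$, and so $\theta=0$. This proves both weak convergences.

On each face, $|D^2(\chi v)|\le C_\chi(|v|+|\nabla v|)$ for $v\in V_h$. Therefore

$$
\|L_hI_h(\chi v)-\chi L_hv-vL_h\chi\|_2\le C_\chi h\big(\|v\|_2+\|\nabla v\|_2\big). \tag{16}
$$

The function $L_hI_h(\chi v_h)$ is orthogonal to $\omega_h^j$. The sequence $v_hL_h\chi$ is precompact in $L^2$ by Rellich's theorem. Since $\omega_h^j\rightharpoonup0$, this proves (14).

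Pass to a subsequence along which $\frac12a_h\omega_h^j\overline{\omega_h^l}$ converges to a measure $Q_{jl}$ on $\Omega$. By (14) with $v_h=\theta_h^j$,

$$
\int\chi\,Q_{jl}=\lim\langle\chi\omega_h^j,\omega_h^l\rangle_h=\lim\langle\chi b_h^j,\omega_h^l\rangle_h .
$$

For $\chi\ge0$, the Cauchy–Schwarz inequality gives $\int\chi Q_{jj}\le\lim\frac12\int\chi a_h|b_h^j|^2$. Thus the diagonal entries are functions with the stated bounds. By positivity, $Q_{12}$ is a function with $|Q_{12}|^2\le Q_{11}Q_{22}$. This proves (15) for smooth $\xi$, and density gives the general case. ∎

Define $\mathcal E(f)=\int_\Omega Q(\xi(f),\xi(f))$.

**Lemma 5 (Γ-convergence).** *Assertion 1 of Theorem 1 holds. Moreover, if $N_2(f_h)$ is bounded, $f_h\to f$ uniformly and $U\subset\Omega$ is open, then*

$$
\liminf\frac1{2h^2}\int_{U\cap\Omega_h}a_h|L_hf_h|^2\ge\int_UQ(\xi(f),\xi(f)). \tag{17}
$$

*Proof.* Let $N_2(f_h)$ be bounded, and split $f_h=I_hs_h+hv_h$ as in Proposition 2. Along a subsequence, $S_hf_h$ and $s_h$ converge weakly in $H^2$ to the same function $f$, whose restriction to $\Omega$ lies in $\mathcal H$. By (6), $f_h\to f$ uniformly.

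*Lower bound.* We have $s_h\to f$ in $H^1(\Omega)$, and hence in $H^2_{\rm loc}(\Omega)$ by Lemma 1. Apply (11) to $s_h-f$ on interior faces, and (10) to $f$. This gives

$$
h^{-1}L_hf_h=\xi(f)\cdot b_h+L_hv_h+o(1)\quad\text{in }L^2_{\rm loc}(\Omega).
$$

Let $\eta\in C_c^\infty(U;\mathbb C^2)$. By (14) and (15), the left side of (17) is at least

$$
\lim\Big(2\operatorname{Re}\langle h^{-1}L_hf_h,\eta\cdot\omega_h\rangle_h-\|\eta\cdot\omega_h\|_h^2\Big)=\int_U2\operatorname{Re}Q(\xi(f),\eta)-Q(\eta,\eta).
$$

Letting $\eta\to\mathbf 1_U\xi(f)$ in $\Xi$ proves (17).

*Upper bound.* Let $f\in\mathcal H$ and $\delta>0$. Choose $\eta\in C_c^\infty(\Omega;\mathbb C^2)$ with $\|\eta-\xi(f)\|_\Xi<\delta$. By Lemma 1 and density, there is $g\in C_c^\infty(\mathbb C)$ with $\|Lg+\eta\cdot b\|_{L^2(\Omega)}<\delta$. Put

$$
f_h=I_hf+h\,I_h(g+\eta\cdot\theta_h).
$$

Since $h\|\theta_h\|_\infty\le C\|\theta_h\|_2\to0$, we have $f_h\to f$ uniformly. By (10) and (16),

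$$
h^{-1}L_hf_h=\eta\cdot\omega_h+(\xi(f)-\eta)\cdot b_h+(Lg+\eta\cdot b)+o(1)
$$

in $L^2(\Omega_h)$. Hence $\limsup h^{-1}E_h(f_h)^{1/2}\le\mathcal E(f)^{1/2}+C\delta$. A diagonal argument as $\delta\to0$ completes the proof. ∎

**Lemma 6 (nondegeneracy).** *Every $f\in\mathcal H$ satisfies, almost everywhere,*

$$
|D^2f|^2\le C(\Omega,\kappa,k)\big(Q(\xi(f),\xi(f))+m^2|f_z|^2\big). \tag{18}
$$

*Proof.* Take $f_h\to f$ uniformly with $h^{-2}E_h(f_h)\to\mathcal E(f)$, and take disks $U\Subset U'\Subset\Omega$. Applying (17) to $\Omega\setminus\overline{U'}$ shows that the upper limit of the rescaled energy in $U'$ is at most $\int_{U'}Q(\xi(f),\xi(f))$.

Next, $\|m_h\nabla(f_h-f)\|_2\to0$. Indeed, $\|m_h\nabla(f_h-S_hf_h)\|_2\le Ch^{1-2/p}$, and $\nabla S_hf_h\to\nabla f$ in $L^t(B_0)$ for every $t<\infty$.

By weak lower semicontinuity, the local estimate in Lemma 2, and (7),

$$
\int_U|D^2f|^2\le C\limsup\int_{U'}\big(h^{-2}|L_hf_h|^2+m_h^2|(f_h)_z|^2\big)\le C\int_{U'}\big(Q(\xi(f),\xi(f))+m^2|f_z|^2\big).
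$$

Lebesgue's differentiation theorem gives (18). ∎

*Proof of Theorem 1.* Apply (18) to $\alpha w+\beta w^2$ with $\alpha,\beta\in\mathbb Q+i\mathbb Q$. The vectors $\xi(w)$ and $\xi(w^2)$ have determinant $-2w_z^3$, which is nonzero almost everywhere. So at almost every point,

$$
|\xi_1|^2\le C\big(Q(\xi,\xi)+m^2|\xi_2|^2\big)\qquad\text{for all }\xi\in\mathbb C^2.
$$

Taking $\xi=(1,0)$ gives $Q_{11}\ge1/C$. Completing the square yields (13), with

$$
\rho=Q_{11},\qquad \gamma=-Q_{21}/Q_{11},\qquad \sigma=Q_{22}-\rho|\gamma|^2 .
$$

Assertion 1 is Lemma 5.

For assertion 2, suppose $\mathcal E(f)=0$. By (18), $|\nabla\log(|f_z|^2+\varepsilon)|\le Cm\in L^p$. So the oscillation of this logarithm is bounded independently of $\varepsilon$. Hence either $f$ is constant, or $|f_z|$ is bounded above and away from zero.

In the second case, (18) gives $f\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$. Its Jacobian is positive on $\overline\Omega$, so its fibers are finite. Given two such maps, some nontrivial linear combination has $z$-derivative zero at a point, and is therefore constant. Thus all nonconstant maps of zero energy have the same fibers, which proves assertion 2.

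For assertion 3, we claim that for small $h$

$$
N_2(v)\le C\big(h^{-1}\|L_hv\|_2+|v(p_1^h)|+|v(p_2^h)|\big)\qquad(v\in V_h), \tag{19}
$$

with $C$ independent of $h$. Otherwise there are $v_h$ with $N_2(v_h)=1$ for which the bracket tends to zero. By assertion 1, a subsequence converges to some $v\in\mathcal H$ with $\|v\|_{L^2(\Omega)}=1$, $\mathcal E(v)=0$ and $v(p_1)=v(p_2)=0$. This contradicts nonresonance.

By (19), $f_h$ is unique. Pinned elements of $\mathcal H$ exist, since $w$ is injective. For each such element $g$, the sequence given by assertion 1 can be pinned by similarities tending to the identity. Hence $\limsup h^{-2}E_h(f_h)\le\mathcal E(g)$.

It follows from (19) that $N_2(f_h)$ is bounded, and from assertion 1 that every uniform limit point is a pinned minimizer of $\mathcal E$. The difference of two pinned minimizers has zero energy and vanishes at the pins, so it is zero. Thus $f_h\to f$ uniformly, and the energies converge.

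Finally, (4), (6) and Proposition 1 give

$$
|\mathcal B(f_h,v)|\le C\|v\|_\infty\le CN_{q_*'}(v).
$$

By Proposition 3, $N_{q_*}(f_h)$ is bounded. So $S_hf_h$ is bounded in $W^{2,q_*}$ and converges to $f$ in $C^1(\overline{B_0})$. Estimate (6) gives the convergence of the gradients. ∎

The limit carries information about the injectivity of the discrete maps.

**Proposition 4.**

1. *In Theorem 1(3), suppose that $f$ is injective and $f_z\ne0$ on $\overline\Omega$. Then $f_h$ is a homeomorphism onto its image for small $h$.*
2. *If $f_h$ converges uniformly to a solution of a Beltrami equation with a branch point in $\Omega$, then $f_h$ is not locally injective for small $h$.*

*Proof.* In the first case, $f$ is bi-Lipschitz near $\overline\Omega$. By (M3), the Lipschitz constant of $f_h-f$ on $\Omega_h$ tends to zero.

In the second case, let $x$ be the branch point of the limit $f$. Choose a disk $U$ around $x$ and a disk $G$ around $f(x)$ with $\overline G\cap f(\partial U)=\emptyset$. Choose a smaller disk $U'$ such that $f(\overline{U'})\subset G$ and $f(\partial U')$ winds at least twice around $f(x)$. These properties persist for $f_h$.

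If $f_h$ were locally injective, it would be a proper local homeomorphism from $U\cap f_h^{-1}(G)$ to $G$, and hence a trivial covering. It would then be injective on $\overline{U'}$, contradicting the winding number. ∎

**Remark.** Let $F$ be a smooth diffeomorphism near $\overline\Omega$ with coefficient $\mu$, and let $\mu_h$ be the coefficient of $I_hF$. Then (3) holds and $\mathcal E(F)=0$, so $\gamma=F_{zz}/F_z$ and $\sigma=0$. This explains the exact reconstruction property in [20]. The choice of $F$ among all maps with coefficient $\mu$ is stored in the $O(h)$ difference $\mu_h-\mu$.

## 5 Explicit Limits

### 5.1 Sampled Beltrami Fields

A mesh sequence has *limit shape* $\hat T(x)$ if two conditions hold:

- For all but $o(h^{-2})$ edges, the two adjacent faces form a parallelogram.
- The face containing $x$, scaled by $1/h$, converges in measure to $\hat T(x)$, modulo translations and $z\mapsto-z$.

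Repeated midpoint subdivision of any triangulation has this property. The cancellation in the next lemma is the one behind superconvergence of linear finite elements [2].

**Lemma 7.** *Suppose the meshes have a limit shape. Suppose that each $b_h^j$ is, up to $o(1)$ in $L^2$, a fixed finite sum of terms $\psi(x)\beta(T/h)$. Here $\psi\in L^2(\Omega)$, and $\beta$ is continuous, translation invariant and odd under $T\mapsto-T$. Then*

$$
\mathcal E(f)=\lim\|\xi(f)\cdot b_h\|_h^2 .
$$

*Proof.* First let $\psi\in C_c^\infty(\Omega)$. Two faces forming a parallelogram have equal areas and opposite values of $\beta$. Assigning one third of each face to each of its edges shows that $\int\psi\beta\to0$. By density, $b^j=0$.

For $v\in V_h$, write on each face

$$
\nabla v=\sum_{e\subset T}(G_T^{-1}e)\,\partial_ev,\qquad G_T=\sum_{e\subset T}e\otimes e .
$$

The term belonging to $e$ is the same on both faces of a parallelogram with diagonal $e$. Their contributions to $\int\psi\beta\nabla v$ cancel, up to the $O(h)$ variation of $\psi$. The faces adjacent to the remaining edges have total area $o(1)$. Thus

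$$
\Big|\int\psi\beta\,\nabla v\Big|\le o(1)\|\nabla v\|_2
$$

uniformly in $v$. By density, this holds for all $\psi\in L^2$.

Since $a_h$ and $\mu_h$ converge uniformly, we obtain $\|L_h\theta_h^j\|_h^2=-\langle b_h^j,L_h\theta_h^j\rangle_h\to0$. So $\omega_h^j=b_h^j+o(1)$, and the claim follows from (15) by density. ∎

**Theorem 2.** *If $\mu_h$ is sampled and the meshes have limit shape $\hat T$, then Theorem 1 holds along the whole sequence, with*

$$
\mathcal E(f)=\frac12\int_\Omega a\,|\mathcal D_{\hat T(x)}f|^2 .
$$

*Proof.* Here $\nu_h\to0$ in $L^p$, and $\mathcal D_T$ is odd in $T$, so Lemma 7 applies. The formula follows from (10) and dominated convergence. Every subsequence gives the same functional, so the whole sequence converges. ∎

For example, take an equilateral lattice of side $h$ with an edge at angle $\vartheta$ to the real axis. The operator of [20] then selects the pinned solution that minimizes

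$$
\frac1{24}\int_\Omega\big|f_{zz}+e^{-6i\vartheta}\mu f_{\bar z\bar z}\big|^2 .
$$

### 5.2 Least-squares Conformal Maps of Smooth Surfaces

Let $X$ be a smooth immersion of a neighborhood of $\overline\Omega$ into $\mathbb R^3$. Write its metric and area element as

$$
\mathsf g=\ell^2|dz+\mu\,d\bar z|^2,\qquad dA=\ell^2(1-|\mu|^2)\,dx\,dy,
$$

and extend $\mu$ smoothly with compact support. Then $\mathcal H$ is the space of $H^2$ holomorphic functions on the surface. Let $|df|=|f_z|/\ell$ be the scale factor.

Let $\mu_h$ be the coefficient of the metric of the inscribed polyhedron $I_hX$. Then $\mu_h=\mu+O(h)$, so (3) holds. With $a_h=(1-|\mu_h|^2)^{-1}$, the energy $E_h$ equals $\frac12\int|f_{\bar\zeta}|^2$ over the polyhedron, where $\zeta$ is an isometric coordinate on each face. This is the LSCM energy.

**Theorem 3 (all limits of LSCM).** *Suppose the Gauss curvature is not identically zero on $\Omega$, and fix distinct $p_1,p_2\in\overline\Omega$. For every measurable weight $\lambda$ lying between two positive constants, the functional*

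$$
\int_\Omega\lambda\,\big|\nabla|df|\big|_{\mathsf g}^2\,dA \tag{20}
$$

*has a unique pinned minimizer $f_\lambda\in\mathcal H$. Moreover:*

1. *On any regular mesh sequence, a subsequence of the LSCM maps converges in $W^{1,\infty}$ to some $f_\lambda$.*
2. *If the meshes have limit shape $\hat T$, the whole sequence converges, with $\lambda=r^2/8$. Here $r(x)$ is the circumradius of $\hat T(x)$ in the metric $\mathsf g(x)$.*
3. *Every $f_\lambda$ is the limit along some regular mesh sequence.*
4. *The maps $f_\lambda$ are not all equal.*

*Proof.* Write $\mathsf g=e^{2u}|dw|^2$ and $f=\phi\circ w$. The covariant Hessian is $\operatorname{Hess}f=(\phi''-2u_w\phi')\,dw^2$, and $|df|=e^{-u}|\phi'|$. With the smooth function $\gamma_0=w_{zz}/w_z+2u_ww_z$, this gives

$$
\operatorname{Hess}f(e,e)=(f_{zz}-\gamma_0f_z)(e+\mu\bar e)^2,\qquad \big|\nabla|df|\big|_{\mathsf g}=\ell^{-2}|f_{zz}-\gamma_0f_z|\quad\text{a.e.} \tag{21}
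$$

Let $\Gamma$ denote the Christoffel symbols of $\mathsf g$. On a face with centroid $c$, define the linear map

$$
B=I-\frac16\sum_j\Gamma(e_j,e_j)\,d\varphi_j .
$$

By (12) and the Gauss formula, $dI_hX$ equals $dX(c)B$ plus a normal term of size $O(h)$ and an error $O(h^2)$. Hence the metric of the face is $B^*\mathsf g(c)+O(h^2)$. Likewise,

$$
dI_hw=dw(c)B-\frac16\sum_j\operatorname{Hess}w(e_j,e_j)\,d\varphi_j+O(h^2).
$$

The first term is conformal for $B^*\mathsf g(c)$, so its residual under $L_h$ is $O(h^2)$. By (21),

$$
h^{-1}L_hI_hw=b_h^1(w_{zz}-\gamma_0w_z)+O(h)\quad\text{on }\Omega\cap\Omega_h .
$$

Comparison with (10) shows that $b_h^2+\gamma_0b_h^1\to0$ in $L^2$. By (15), $Q_{2l}=-\gamma_0Q_{1l}$, so $\gamma=\gamma_0$ and $\sigma=0$. Thus $\mathcal E$ has the form (20).

A nonconstant map of zero energy would have constant scale factor, and the surface would be flat. So no pins are resonant, and assertion 1 follows from Theorem 1.

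If there is a limit shape, Lemma 7 applies. The circumradius of a triangle is the product of its sides divided by four times its area. Therefore $|b_h^1|\to(1-|\mu|^2)r/(2\ell)$ in measure. Together with (21), this gives $\lambda=r^2/8$ and proves assertion 2.

For assertion 3, let $T_0$ be a fixed equilateral triangle of side $1$, with circumradius $r_0(x)$ in the metric $\mathsf g(x)$. Put $t=\sqrt{8\lambda}/r_0$ in $\Omega$, and $t=1$ elsewhere. Tile the plane by squares of side $\sqrt h$. In each square, take the lattice generated by $h\bar t\,T_0$, where $\bar t$ is the mean of $t$ over the square. Keep the lattice points at distance at least $h$ from the sides.

The resulting set is $ch$-separated and $Ch$-dense, so a Delaunay triangulation of it satisfies (M1). This triangulation agrees with the lattices outside a $Ch$-neighborhood of the sides. Its faces meeting $\Omega$ form a regular mesh sequence with limit shape $t(x)T_0$. Assertion 2 now gives assertion 3, together with the existence and uniqueness of $f_\lambda$.

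Finally, suppose that one map $f$ minimizes (20) for every $\lambda$. The Euler–Lagrange equations then force

$$
(f_{zz}-\gamma_0f_z)\,\overline{(v_{zz}-\gamma_0v_z)}=0\quad\text{in }\Omega
$$

for every $v\in\mathcal H$ vanishing at the pins. At a point $x\ne p_1,p_2$, the second factor is nonzero for

$$
v=(w-w(p_1))(w-w(p_2))(w-w(x))^2 .
$$

Hence $f$ has zero energy, which is impossible. ∎

**Remark.** Springborn, Schröder and Pinkall [18] select a flattening by minimizing the Dirichlet energy of $\log|df|$. Theorem 3 shows that LSCM implicitly minimizes the Dirichlet energy of $|df|$ itself. This energy stays finite when $df$ has zeros, so it does not exclude branch points.

### 5.3 Subdivision of a Fixed Mesh

Now let $\mathcal T$ triangulate a polygonal domain $\Omega$, and let $\mu$ be any facewise constant field on $\mathcal T$ with $|\mu|<1$. Set $\mu=0$ outside $\Omega$. Pin two vertices for which the LSQC map on $\mathcal T$ is unique. Let $\mathcal T_h$, with $h=2^{-n}$, be the $n$-th midpoint subdivision, and take $\mu_h=\mu$.

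At an interior vertex $v$, list the outgoing edges $e_0,\dots,e_d=e_0$ counterclockwise. Let $\mu_j$ be the value of $\mu$ between $e_{j-1}$ and $e_j$. Using principal logarithms, define

$$
\alpha_v=\frac1{2\pi i}\sum_{j=1}^d\operatorname{Log}\frac{e_j+\mu_j\bar e_j}{e_{j-1}+\mu_j\bar e_{j-1}} . \tag{22}
$$

Each logarithm has imaginary part in $(0,\pi)$, so $\operatorname{Re}\alpha_v>0$. This number describes the singularity at $v$ of the similarity surface defined by $\mu$, as in [5].

**Theorem 4.** *The LSQC maps on $\mathcal T_h$ converge uniformly to the unique pinned minimizer $f$ of*

$$
\mathcal E_0(f)=\sum_{T\in\mathcal T}\frac{a\,|W_1W_2W_3|^2}{128\,|T|^2}\int_T|f_{zz}|^2
$$

*among continuous solutions of $Lf=0$ that are $H^2$ on each face of $\mathcal T$. Every interior vertex with $\alpha_v\ne1$ and $\operatorname{Re}(1/\alpha_v)\le1$ is a branch point of $f$.*

*Proof.* We first show that the admissible class contains a pinned map. By Hermite interpolation, choose a polynomial $P$ such that $P\circ w$ is pinned and $P'$ vanishes to order $N$ at the image of every vertex.

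Let $x$ be an interior point of a face, at distance $\delta$ from the nearest vertex. For a small fixed $c$, the disk $B(x,c\delta)$ meets at most one edge. In this disk, the Beltrami equation has a bi-Lipschitz piecewise affine solution, and $P\circ w$ is a holomorphic function of it. Cauchy's estimate gives

$$
|D^2(P\circ w)(x)|\le C\delta^{-2}\operatorname{osc}_{B(x,c\delta)}(P\circ w).
$$

Since $w$ is Hölder continuous, the right side is bounded when $N$ is large. So $P\circ w$ is admissible.

Now apply Theorem 2 separately on each face of $\mathcal T$, where $\mu$ is constant. It gives uniform compactness of sequences with $N_2$ bounded, and the lower bound by $\mathcal E_0$. By (10), $h^{-2}E_h(I_hg)\to\mathcal E_0(g)$ for every admissible $g$. A map with $\mathcal E_0=0$ is piecewise linear on $\mathcal T$. If it also vanishes at the pins, it is zero by our uniqueness assumption. The proof of (19) and the argument following it therefore apply, and give the uniform convergence.

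Fix an interior vertex $v$. On the universal cover of a punctured neighborhood of $v$, there is a continuous function $Z$ of the form

$$
Z=d_j\big((z-v)+\mu_j\overline{(z-v)}\big),\qquad d_j\ne0,
$$

on successive sectors. By (22), $\log Z$ increases by $2\pi i\alpha_v$ in one turn.

Put $\beta=1/\alpha_v$. Then $\zeta=\exp(\beta\log Z)$ is a single-valued solution of $L\zeta=0$. It has winding number one, and $|\zeta|$ is comparable to $|z-v|^{\operatorname{Re}\beta}$. Hence $\zeta\circ w^{-1}$ is holomorphic with a simple zero at $w(v)$, and $f=\sum c_n\zeta^n$ near $v$. On each sector,

$$
f_{zz}=\frac{d_j^2}{Z^2}\big(\beta(\beta-1)c_1\zeta+O(\zeta^2)\big).
$$

If $\beta\ne1$ and $c_1\ne0$, then $|f_{zz}|$ is comparable to $|z-v|^{\operatorname{Re}\beta-2}$. This is not square integrable when $\operatorname{Re}\beta\le1$. Hence $c_1=0$ in that case. Since $f$ is nonconstant, $v$ is a branch point. ∎

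**Corollary 1.** *Assume, as above, that the map on the coarse mesh is unique.*

1. *Suppose a triangulated polyhedral disk has an interior vertex with angle sum greater than $2\pi$. Then the LSCM maps of all sufficiently fine midpoint subdivisions fail to be locally injective.*
2. *Let $\Omega$ be simply connected, and let $\mu$ vanish on the faces touching $\partial\Omega$. Either $\mu$ is the Beltrami coefficient of a piecewise linear map on $\mathcal T$, or the LSQC maps of all sufficiently fine subdivisions fail to be locally injective.*

*Proof.* For the first assertion, embed the triangulation in the plane with straight edges, using Fáry's theorem. Let $\mu$ be the coefficient of the polyhedral metric. Edge lengths agree on adjacent faces, so the real parts of the logarithms in (22) cancel. Thus $2\pi\alpha_v$ is the angle sum. Apply Theorem 4 and Proposition 4.

For the second, the three logarithms belonging to one face sum to $i\pi$, whatever $\mu$ is. The logarithms at boundary vertices are the same as for $\mu=0$. Hence $\sum(\alpha_v-1)=0$, where the sum is over interior vertices.

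The inequality $\operatorname{Re}(1/\alpha_v)>1$ implies $\operatorname{Re}\alpha_v<1$. So either some vertex satisfies the condition of Theorem 4, or all $\alpha_v$ equal $1$. In the latter case, $Z$ is single-valued around each vertex. It therefore continues to a piecewise linear solution on the simply connected domain $\Omega$. ∎

**Remark.** The second assertion applies when $\mu$ is nonzero on just one face away from the boundary, however small its value. The resolution independence proved in [20] concerns splitting a face into three without cutting its edges. Theorem 4 shows that it does not extend to general nested meshes.

## 6 Bijectivity and the Critical Exponent

**Theorem 5 (mesh-independent bijectivity).** *Fix $\Omega$, $\kappa$, $k<1$, $p>2$ and $\delta>0$. There are $\varepsilon,h_0>0$ with the following property. Suppose the mesh is $\kappa$-regular with $h\le h_0$, the pins are at least $\delta$ apart, and (3) holds with $M\le\varepsilon$. Then the LSQC map is unique, and it is an orientation-preserving homeomorphism of $\Omega_h$ onto its image.*

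*Proof.* Put $\mu_0=\mu(p_1^h)$. By Morrey's inequality, $|\mu-\mu_0|\le CM$ on $B_0$ and $\|\mu_h-\mu_0\|_\infty\le CM$.

Let $v\in V_h$ vanish at the pins. By Lemma 2, there is an affine map $A$ with $\|v-A\|_{2,2}\le C|v|_{2,2}$. The coefficients of $A$ are bounded by a constant times

$$
|A(p_1^h)|+|A(p_2^h)|+|A_{\bar z}-\mu_0A_z|\le C\big(|v|_{2,2}+\|L_hv\|_2+M\|v\|_{2,2}\big).
$$

Combine this with the second inequality of Proposition 1, and absorb the terms containing $M$. We obtain

$$
\|v\|_{2,2}\le Ch^{-1}\|L_hv\|_2 . \tag{23}
$$

In particular, the LSQC map $f_h$ is unique.

Let $A_0=z+\mu_0\bar z$ and $s=A_0-R(\mu_0-\mu)$. Then $Ls=0$ in $\Omega$ and $\|s-A_0\|_{W^{2,q_*}}\le CM$. By (9), $h^{-1}\|L_hI_hs\|_{q_*}\le CM$.

After a similarity, we may assume that $f_h=s$ at the pins. For small $M$, these two values are a definite distance apart. Put $g=f_h-I_hs$. Minimality gives $h^{-2}E_h(f_h)\le CM^2$, and then (23) gives $N_2(g)\le CM$. By (4), every $v\in V_h$ satisfies

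$$
|\mathcal B(g,v)|\le CM^2\|v\|_\infty+CMh^{-1}\|L_hv\|_{q_*'}+CM\|v\|_\infty\le CM\,N_{q_*'}(v).
$$

Proposition 3 gives $N_{q_*}(g)\le CM$. Hence $\|\nabla(f_h-A_0)\|_\infty\le CM$, and by (M3) the map $f_h-A_0$ is $CM$-Lipschitz. Since $A_0$ preserves orientation and $|A_0(x)-A_0(y)|\ge(1-k)|x-y|$, the theorem follows for small $M$. ∎

We now show that Theorems 1 and 5 both fail at $p=2$, the exponent of the regularizer in [20]. Let

$$
\|\mu\|_*=\|\mu\|_{L^\infty}+\|\nabla\mu\|_{L^2}.
$$

This norm is invariant under rescaling of the plane. For the rest of the section, $\mu_h$ is sampled.

**Theorem 6 (failure at $p=2$).** *Fix $\kappa$, distinct $p_1,p_2\in\overline\Omega$, and $\varepsilon\in(0,1)$.*

1. *There is $\mu\in C_c^\infty(\Omega)$ with $\|\mu\|_*<\varepsilon$ such that, along every $\kappa$-regular mesh sequence, the LSQC maps fail to be locally injective for all small $h$.*
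2. *Suppose $p_1,p_2\in\Omega$. For every $\kappa$-regular mesh sequence, there is $\mu\in C_c(\Omega)\cap H^1$ with $\|\mu\|_*<\varepsilon$ such that $\limsup\|f_h\|_\infty=\infty$.*

Both assertions come from inserting branch points at small cost. Fix a disk $B$ with $\overline B\subset\Omega\setminus\{p_1,p_2\}$. Let $\mathcal W$ be the set of smooth diffeomorphisms of $\mathbb C$ that equal the identity outside $B$ and on some nonempty open subset of $B$.

**Lemma 8.** *Let $w^0\in\mathcal W$ have coefficient $\mu^0$, and let $n\ge1$ and $\varepsilon>0$. There is $w\in\mathcal W$, with coefficient $\mu$ satisfying $\|\mu-\mu^0\|_*<\varepsilon$, that has the following property. For every functional $\mathcal E$ obtained from $\kappa$-regular meshes in Theorem 1, the pins are not resonant, and the minimizer is $\phi\circ w$ where $\phi'$ has at least $n$ zeros in $B$.*

*Proof.* Choose a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Choose a smooth $\chi$ supported in the unit disk, with $\chi=1$ for $|z|\le1/2$. For small $\eta>0$ and $N\ge1$, put

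$$
\tau(t)=\eta\sqrt N\,\psi(t/N),\qquad r_N=e^{-N},\qquad A_N=e^{\eta\sqrt N},
$$

and define

$$
F_N(z)=\begin{cases}z\,e^{\tau(\log(1/|z|))},&|z|\ge r_N,\\[2pt] A_N\big(z+\eta\,r_N^{-1}z^2\chi(z/r_N)\big),&|z|\le r_N.\end{cases}
$$

This is a smooth diffeomorphism, equal to the identity for $|z|\ge1$. For $|z|\ge r_N$, its coefficient is

$$
-\frac{\tau'}{2-\tau'}\,\frac z{\bar z}.
$$

We have $|\tau'|\le C\eta$ and $\int(\tau'^2+\tau''^2)\,dt\le C\eta^2$. The inner part is a rescaled copy of $z+\eta z^2\chi$. So the coefficient of $F_N$ has $\|\cdot\|_*\le C\eta$, uniformly in $N$.

For small $\eta$ we also have $\tau(t)\le t/4$ for $t\ge0$. Hence, uniformly in $N$,

$$
|D^jF_N(z)|\le C|z|^{3/4-j}\qquad(|z|\le1,\ j=0,1,2). \tag{24}
$$

Choose $n$ small disjoint disks in $B$ on which $w^0$ is the identity, leaving part of that open set unused. Let $z_1,\dots,z_n$ be their centers. Obtain $w_N$ from $w^0$ by inserting a rescaled copy of $F_N$ in each disk. Fix $\eta$ so small that the change of coefficient has norm less than $\varepsilon$. We show that $w=w_N$ works for large $N$.

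Let $O_N$ be the interior of the set in $\Omega$ where the coefficient of $w_N$ vanishes. There $\gamma=\sigma=0$, because $b_h^2$ vanishes on compact subsets for small $h$. Theorem 1 and (10) therefore give

$$
c\int_{O_N}|f_{zz}|^2\le\mathcal E(f)\le C\int_\Omega|D^2f|^2, \tag{25}
$$

with constants independent of $N$ and of the meshes. A map of zero energy is complex affine on $\Omega\setminus\overline B$. If it takes equal values at the pins, it is constant there, and hence everywhere. So the pins are not resonant.

Suppose the claim fails for a sequence $N\to\infty$, with minimizers $\phi_N\circ w_N$. Take a pinned polynomial $P$ with $P'(z_i)=0$ for all $i$. By (24),

$$
|D^2(P\circ w_N)|\le C|z-z_i|^{-1/2}
$$

in the $i$-th disk. So the minimal energies are bounded.

By (25), $\phi_N''$ is bounded in $L^2(\Omega\setminus\overline B)$. The pins then bound the holomorphic functions $\phi_N$ in $H^2(\Omega\setminus\overline B)$. By compactness and the maximum principle, a subsequence converges uniformly on $\overline\Omega$ to a pinned holomorphic function $\phi$.

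On a disk of radius $cr_N$ around $z_i$, the map $w_N$ is holomorphic, and $w_N''$ is a constant of modulus comparable to $A_N/r_N$. There, by (24),

$$
(\phi_N\circ w_N)''=\phi_N'(z_i)\,w_N''+O(|z-z_i|^{-1/2}).
$$

Thus (25) gives $A_N|\phi_N'(z_i)|\le C$. Since $A_N\to\infty$, we get $\phi'(z_i)=0$. As $\phi$ is nonconstant, Hurwitz's theorem gives a zero of $\phi_N'$ near each $z_i$ for large $N$. This is a contradiction. ∎

*Proof of Theorem 6.* For the first assertion, apply Lemma 8 with $w^0$ the identity and $n=1$. Every subsequence of meshes has a further subsequence along which the LSQC maps converge to a branched map. Proposition 4 gives the conclusion.

For the second, apply Lemma 8 repeatedly. At step $n$ we obtain $w^n\in\mathcal W$ with coefficient $\mu^n$, and a subsequential limit $\phi_n\circ w^n$ such that $\phi_n'$ has at least $n$ zeros in $B$. Choose $h_n<1/n$ in the given sequence such that the LSQC map of $\mu^n$ on $\mathcal T_{h_n}$ is unique and within $1$ of $\phi_n\circ w^n$.

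On a fixed mesh, uniqueness is an open condition on $\mu$, and the map depends continuously on $\mu$. We can therefore make all later changes so small that $\mu^n$ converges in $\|\cdot\|_*$ to some $\mu$ with $\|\mu\|_*<\varepsilon$, and that the LSQC maps of $\mu$ satisfy

$$
\|f_{h_n}-\phi_n\circ w^n\|_\infty\le2 .
$$

Suppose that $\|f_{h_n}\|_\infty$ has a bounded subsequence. By Montel's theorem, a subsequence of $\phi_n$ converges locally uniformly in $\Omega$. The limit is nonconstant, since the pins are interior. By Hurwitz's theorem, the number of zeros of $\phi_n'$ in $B$ is then bounded along this subsequence. This is a contradiction. ∎

## 7 Conclusions

The free-boundary least-squares method has a continuum limit, determined by the $h^2$ term of its energy. That term is a second-order functional on the exact solutions of the Beltrami equation, and it takes the place of the missing boundary condition. For LSCM on a smooth surface, it is a weighted Dirichlet energy of the scale factor, and the weight accounts for all dependence on the mesh.

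For optimization over Beltrami coefficients, the constraint $\|\mu\|_{L^\infty}<1$ and smallness of $\int|\nabla\mu|^2$ do not ensure bijectivity under refinement. Smallness of $\int|\nabla\mu|^p$ with $p>2$ does. Subdividing a mesh while keeping its facewise data fixed can force branch points.

Our results assume quasi-uniform meshes and give no rate of convergence. Natural next questions are the limit on strongly graded meshes, and the number of subdivisions needed before the branching in Theorem 4 destroys injectivity.
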